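# A Short Convergence Proof for Adaptive Overlapping Temporal Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhan, Mahoney, and Na introduced adaptive overlapping temporal decomposition (AOTD), a parallel and inexact Newton method for nonlinear optimal control. They proved that its KKT residual tends to zero from any initialization and that it converges locally at a linear rate. We give a short, self-contained proof of both theorems. It needs neither the exponential decay of sensitivity nor a separate descent estimate for the exact Newton direction. One identity, written in terms of the residual of the computed direction, gives descent. One count over the whole run then shows that the loops terminate and the adaptive parameters stabilize. The local argument also removes the hypothesis that the iterates converge. A supplement, unused by either theorem, recovers the horizon-independent bound on the decomposition error.

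## 1 Introduction

This paper concerns the optimal control problem

$$
\min_{x,u}\ \sum_{k=0}^{N-1}g_k(x_k,u_k)+g_N(x_N)
\quad\text{s.t.}\quad x_{k+1}=f_k(x_k,u_k),\quad x_0=\bar x_0, \tag{1}
$$

with states $x_k\in\mathbb R^{n_x}$, controls $u_k\in\mathbb R^{n_u}$, and smooth, possibly nonconvex data. When $N$ is large, one can cover the horizon by overlapping windows, work on them in parallel, and keep the central part of each result.

The usual tool for analyzing such methods is the exponential decay of sensitivity (EDS) [8, 10]: an error at the end of a window has little effect far inside it. Na, Anitescu, and Kolar [9] combined EDS with sequential quadratic programming (SQP) and the exact augmented Lagrangian of [2, 6] to obtain global convergence for a large fixed overlap. Ni et al. [11] extended this to graphs. For centralized inexact Newton methods, Hong et al. [7] showed how to adapt the penalties and the solve accuracy.

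The AOTD method of Bhan, Mahoney, and Na [1] joins these two lines and also adapts the overlaps. Its main result is global convergence [1, Theorem 1], followed by a local linear rate [1, Theorem 2]. The proof, which is the only one we know of, imports EDS and several matrix estimates from [9]. It establishes descent for the exact Newton direction and treats the computed direction as a perturbation. Termination of the accuracy loop, termination of the descent loop, and stabilization are then proved separately.

Much of this work can be avoided. Each failed accuracy test enlarges every window, and windows never shrink. After $N$ failures, every local system would be the global system, so finiteness needs no sensitivity theory. Descent can be read directly from the residual that the algorithm tests.

*Contributions.*

1. *Global convergence.* We prove [1, Theorem 1] for the same algorithm and under the same hypotheses, without importing any lemma (Theorem 1). The main steps are a direct slope estimate (Lemma 3) and a single count of updates (Lemma 4).
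2. *Local convergence.* We prove [1, Theorem 2] without computing the Hessian of the merit function. Convergence of the iterates becomes a conclusion, and the bound on the contraction factor improves by a factor of four (Theorem 2).
3. *Independence of the horizon.* Neither theorem bounds the final overlaps. To show that this information is not lost, we also rederive the error bound of [1, Lemma 1] (Proposition 1).

Several ingredients are known. Shin, Anitescu, and Zavala [13, after Theorem 2] observe that large enough subproblems equal the full problem, and [1] notes that a full window has no boundary error. Analyzing a step through its residual is the viewpoint of inexact Newton and SQP methods [3, 4]. Lemma 1 is a standard null-space calculation. Lemma 2 and its use of controllability are due to [9, Lemma 4.2]. The final Armijo argument is the usual one, as in [1, 7]. What is new is the shorter route through these ingredients.

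*Paper organization.* Sections 2 and 3 recall the method. Sections 4 and 5 treat global and local convergence, Section 6 gives the supplement, and Section 7 concludes. Proofs are in the appendices.

*Notation.* Norms are Euclidean or spectral, $(p;q)$ is a stacked vector, and intervals of stages contain only integers. The iteration index $\tau$ is a superscript and is often omitted. The constant $C>0$ may change from line to line. It may depend on the problem, the constants in the assumptions, and the inputs of the algorithm, but not on $\tau$ or the current adaptive parameters.

## 2 Preliminaries

### 2.1 Sequential Quadratic Programming

Put $z_k=(x_k;u_k)$ and $z_N=x_N$. Write (1) as $\min g(z)$ subject to $f(z)=0$, where $f$ has the blocks $x_0-\bar x_0$ and $x_{k+1}-f_k(z_k)$. For $y=(z;\lambda)$, let

$$
\mathcal L(y)=g(z)+\lambda^Tf(z),\qquad w=\nabla\mathcal L(y)=(a;c),
$$

so that $a=\nabla_z\mathcal L$ and $c=f(z)$. The Jacobian $G$ of $f$ has an initial identity block followed by the block rows $(-A_k,-B_k,I)$. Here $A_k$ and $B_k$ are the Jacobians of $f_k$ in $x_k$ and $u_k$.

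The method replaces $H=\nabla_z^2\mathcal L$ by a symmetric matrix $\hat H=\operatorname{diag}(\hat H_0,\dots,\hat H_N)$. Set

$$
K=\nabla^2\mathcal L=\begin{pmatrix}H&G^T\\G&0\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}\hat H&G^T\\G&0\end{pmatrix}.
$$

The *residual* of a primal–dual direction $s=(p;q)$ is

$$
r=\Gamma s+w. \tag{2}
$$

### 2.2 Overlapping Temporal Decomposition

Knots $0=n_0<\dots<n_M=N$ define the cores $[n_i,n_{i+1})$, with stage $N$ added to the last core. An integer overlap $b_i\ge1$ gives the window $[m_1,m_2]$, where

$$
m_1=\max\{n_i-b_i,0\},\qquad m_2=\min\{n_{i+1}+b_i,N\}.
$$

Let $R_i$ restrict a vector to the coordinates $(z_{m_1},\dots,z_{m_2-1},x_{m_2};\lambda_{m_1},\dots,\lambda_{m_2})$. With the boundary data chosen in [1], the local Newton system is $\Gamma_is_i=-w_i$, defined as follows.

- The vector $w_i$ is $R_iw$, with its $\lambda_{m_1}$ block set to zero if $m_1>0$.
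- The matrix $G_i$ has an identity block for $x_{m_1}$ and the rows $(-A_k,-B_k,I)$ for $k\in[m_1,m_2)$.
- The matrix $\hat H_i$ is block diagonal with the stage blocks of $\hat H$ on $[m_1,m_2)$ and a terminal block. The terminal block is that of $\hat H$ if $m_2=N$. Otherwise it is $\hat Q_{m_2}+\mu I$, where $\hat Q_{m_2}$ is the $x_{m_2}$ block of $\hat H$.
- The matrix $\Gamma_i$ is formed from $\hat H_i,G_i$ as $\Gamma$ is from $\hat H,G$.

The subscript $i$ always refers to a window. The *composition* $s$ of local directions $s_i$ agrees with $s_i$ on core $i$. From the definitions,

$$
b_i\ge N\quad\Longrightarrow\quad \Gamma_i=\Gamma,\quad w_i=w. \tag{3}
$$

## 3 The Algorithm

### 3.1 Local and Global Conditions

Each local system is solved until

$$
\|\Gamma_is_i+w_i\|\le\epsilon_i\|w_i\|. \tag{4}
$$

A standing hypothesis of [1] is that the local solver reaches any tolerance $\epsilon_i>0$ in finitely many steps. We require this only when $\Gamma_i$ is nonsingular. For randomized solvers the hypothesis, and hence each conclusion, holds almost surely.

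The merit function is

$$
\mathcal L_\eta=\mathcal L+\tfrac12w^TDw,\qquad D=\operatorname{diag}(\eta_2I,\eta_1I).
$$

A composed direction must pass an *accuracy test* and a *descent test*:

$$
\|r\|\le\frac{\epsilon\|w\|}{\|\Gamma\|\Psi}, \tag{5}
$$

$$
S:=\nabla\mathcal L_\eta(y)^Ts\le-\frac{\eta_2}{2}\|w\|^2. \tag{6}
$$

With $\gamma_{\rm RH}$ from Assumption 1 below, put

$$
h=\max\{\|\hat H\|,1\},\quad \gamma=\min\{\gamma_{\rm RH},1\},\quad \sigma=\min\{\sigma_{\min}(G),1\},\quad \Upsilon=\max\{\|G\|,h\}.
$$

The factor $\Psi$ and the cap on $\epsilon$ are

$$
\Psi=\frac{20h^2}{\gamma\sigma^2},\qquad
\epsilon_{\max}=\frac{(\frac12-\beta)\eta_2}{(1+\eta_1+\eta_2)(\Psi\Upsilon)^2}. \tag{7}
$$

### 3.2 Full Algorithm

The inputs are $y^0$, positive initial values $\eta_1^0,\eta_2^0,\epsilon^0,\epsilon_i^0,b_i^0$, and constants $\beta\in(0,\frac12)$, $\delta\in(0,1)$, $\nu>1$, $\varrho_\epsilon,\varrho_b,\mu>0$, and $\mathrm{tol}\ge0$. All parameters carry over between iterations. One iteration of [1, Algorithm 1] has four steps.

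**Step 1.** Stop if $\|w\|\le\mathrm{tol}$. If $\epsilon>\epsilon_{\max}$, make the *cap update* $\epsilon\leftarrow\epsilon_{\max}/\nu$.

**Step 2.** Solve the local systems to accuracy (4) and compose $s$.

**Step 3.** Test $s$.

(a) If (5) fails, let $r_i$ be the part of $r$ on core $i$. Make the *local update*

$$
\epsilon_i\leftarrow\epsilon_i\,e^{-\varrho_\epsilon(\|r_i\|/\|r\|+1/\sqrt M)},\qquad
b_i\leftarrow b_i+\max\{1,\lceil\varrho_b\|r_i\|/\|r\|\rceil\}
$$

for all $i$, and return to Step 2.

(b) If (5) holds and (6) fails, make the *penalty update*

$$
\eta_1\leftarrow\nu^2\eta_1,\qquad \eta_2\leftarrow\eta_2/\nu,\qquad
\epsilon\leftarrow\min\{\epsilon_{\max},\epsilon/\nu^4\},
$$

with $\epsilon_{\max}$ recomputed. Repeat Step 3 if $s$ still satisfies (5), and otherwise return to Step 2. (The proofs are unchanged if one always returns to Step 2.)

(c) If both tests hold, accept $s$.

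**Step 4.** Set $y^{\tau+1}=y+\alpha^\tau s$, where $\alpha^\tau$ is the first $\alpha\in\{1,\delta,\delta^2,\dots\}$ with

$$
\mathcal L_\eta(y+\alpha s)\le\mathcal L_\eta(y)+\alpha\beta S. \tag{8}
$$

Note that $\epsilon$ never increases, and that $\epsilon\le\epsilon_{\max}<1$ at every test.

## 4 Global Convergence

### 4.1 Well-Posedness of the Newton Systems

We keep the numbering of the assumptions in [1], omitting the parts of Assumption 4 that we do not use. Each holds at every iterate, with constants independent of $\tau$.

**Assumption 1 (Reduced Hessian).** For some $\gamma_{\rm RH}>0$, we have $v^T\hat Hv\ge\gamma_{\rm RH}\|v\|^2$ on $\ker G$.

**Assumption 2 (Controllability).** There are $\gamma_C\in(0,1]$ and $t_C\in[1,N]$ such that each $k\in[0,N-t_C]$ admits $t\in[1,t_C]$ with $\Xi\Xi^T\succeq\gamma_CI$, where

$$
\Xi=[B_{k+t-1},\ A_{k+t-1}B_{k+t-2},\ \dots,\ A_{k+t-1}\cdots A_{k+1}B_k].
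$$

**Assumption 3 (Boundedness).** For some $U\ge2$, we have $\|\hat H\|,\|A_k\|,\|B_k\|\le U$.

**Assumption 4 (Compactness).** The functions in (1) are $C^3$. A compact set $\mathcal Y$ contains the iterates and the segments from $y^\tau$ to $y^\tau+s^\tau$ for all accepted directions, and $\|H\|\le U$ on $\mathcal Y$.

As in [1], put $\bar\mu=32U^{4t_C+1}/\gamma_C$.

**Lemma 1 (Saddle-point estimates).** *Let $G$ be any matrix of full row rank, and let $\hat H$ be a symmetric matrix satisfying the inequality of Assumption 1. Then every $s=(p;q)$ satisfies*

$$
\|s\|\le\frac\Psi4\|\Gamma s\|,\qquad
s^T\Gamma s\ge\gamma\|p\|^2-\Psi\|Gp\|\,\|s\|. \tag{9}
$$

The state columns of our $G$ form a unit lower triangular matrix, so $G$ has full row rank at every point. The same is true of $G_i$. By continuity, $\sigma_{\min}(G)$ is bounded away from zero on $\mathcal Y$. Therefore

$$
1\le\|\Gamma\|\le C,\qquad 20\le\Psi\le C,\qquad 1\le\Upsilon\le C. \tag{10}
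$$

Since $\Gamma s=r-w$, every direction that passes (5) satisfies

$$
\|r\|\le\frac{\epsilon}{\Psi}\|w\|\le\|w\|,\qquad \|s\|\le\frac\Psi2\|w\|. \tag{11}
$$

**Lemma 2 (Local systems).** *Under Assumptions 1–3 with $\mu\ge\bar\mu$, every window satisfies $v^T\hat H_iv\ge\gamma_{\rm RH}\|v\|^2$ on $\ker G_i$. Hence $\Gamma_i$ is nonsingular.*

In the two theorems, this lemma serves only to ensure that Step 2 finishes. If (4) is simply assumed attainable, as in [1], then Lemma 2, Assumption 2, and the bound on $\mu$ can all be omitted.

### 4.2 Well-Posedness of the Adaptive Conditions

Assumptions 1–4 and $\mu\ge\bar\mu$ are in force from now on. The next lemma shows that an accurate direction passes the descent test once $\eta_2$ is small.

**Lemma 3 (Descent).** *Whenever a direction passes (5) during the run,*

$$
S\le(-\eta_2+C\eta_2^2)\|w\|^2.
$$

The three kinds of update can now be treated alike. Each shrinks a positive quantity by a fixed factor, and eventually each can occur only while that quantity exceeds a fixed threshold.

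**Lemma 4 (Finitely many updates).** *The whole run contains finitely many updates. Thus every iteration that does not stop accepts a direction, and all adaptive parameters are constant from some iteration $\bar\tau$ on. The final tolerance $\bar\epsilon$ lies in $(0,1)$.*

### 4.3 Global Convergence of the Algorithm

After iteration $\bar\tau$, the algorithm is a line search method on one fixed function. This gives the main result.

**Theorem 1 (Global convergence).** *Suppose Assumptions 1–4 hold and $\mu\ge\bar\mu$. Then:*

1. *At every iteration that does not stop, backtracking finds $\alpha^\tau\in(0,1]$ satisfying (8). These step sizes are bounded away from zero.*
2. *We have $\sum_\tau\|\nabla\mathcal L(y^\tau)\|^2<\infty$. In particular, either the algorithm meets its stopping test or $\|\nabla\mathcal L(y^\tau)\|\to0$.*

## 5 Local Linear Convergence

We consider an infinite run and add one assumption from [1].

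**Assumption 5 (Vanishing modification).** $\|H^\tau-\hat H^\tau\|\to0$.

**Theorem 2 (Local linear convergence).** *Suppose Assumptions 1–5 hold and $\mu\ge\bar\mu$. Then $\alpha^\tau=1$ for all large $\tau$. The iterates converge to a KKT pair $y^*=(z^*;\lambda^*)$, the point $z^*$ is a strict local minimizer of (1), and*

$$
\|y^{\tau+1}-y^*\|\le\Big(\frac{\bar\epsilon}{4}+o(1)\Big)\|y^\tau-y^*\|.
$$

This implies the factor $(1+\varphi)\bar\epsilon$ of [1, Theorem 2] for every $\varphi>0$ and all large $\tau$. There, convergence to such a pair is assumed.

## 6 Independence of the Horizon

The proof of Lemma 4 uses full windows only as a worst case. A bound on the overlaps that does not grow with $N$ calls for a decay estimate, which Lemmas 1 and 2 make short. We use the Neumann series argument of [13, Lemma 5], which belongs to the theory of banded inverses [5].

**Proposition 1 (Direction error; cf. [1, Lemma 1]).** *Let $\hat s=-\Gamma^{-1}w$. There are $C_1,C_2>0$ and $\rho\in(0,1)$, depending only on $\gamma_{\rm RH},\gamma_C,t_C,U,\mu$, such that (4) implies*

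$$
\|s-\hat s\|\le\Big[C_1\Big(\sum_i\rho^{2b_i}\Big)^{1/2}+C_2\Big(\sum_i\epsilon_i^2\Big)^{1/2}\Big]\|\hat s\|. \tag{12}
$$

*Full windows may be omitted from the first sum. The number of updates and the final overlaps are bounded in terms of the same five constants, $M$, and the scalar inputs of the algorithm.*

## 7 Conclusion

Global convergence of AOTD follows from a slope identity and a count of updates. Expanding the Lagrangian gradient along the accepted step then gives unit steps, convergence of the iterates, and the linear rate. Decay of sensitivity is needed only to bound the overlaps independently of the horizon.

## A Proofs in Section 4

### A.1 Proof of Lemma 1

Let $v$ be the orthogonal projection of $p$ onto $\ker G$, so that $\|p-v\|\le\|Gp\|/\sigma$. Put $m=\|\Gamma s\|$. Since $Gv=0$,

$$
\gamma\|v\|^2\le v^T\hat Hv=v^T(\hat Hp+G^Tq)-v^T\hat H(p-v)\le(m+hm/\sigma)\|v\|.
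$$

Hence $\|p\|\le\|v\|+m/\sigma\le3hm/(\gamma\sigma)$, and

$$
\sigma\|q\|\le\|G^Tq\|\le m+h\|p\|\le4h^2m/(\gamma\sigma).
$$

Together these give $\|s\|\le5h^2m/(\gamma\sigma^2)=\Psi m/4$.

For the second estimate, put $E=\hat H-\gamma I$. Then $\|E\|\le2h$ and $v^TEv\ge0$, so

$$
s^T\Gamma s-\gamma\|p\|^2=v^TEv+(p-v)^TE(p+v)+2q^TGp\ge-(4h/\sigma+2)\|Gp\|\,\|s\|.
$$

Finally, $4h/\sigma+2\le\Psi$. ∎

### A.2 Proof of Lemma 2

Given a stage $k$ and a state $\xi$, define a primal vector $T_k\xi$ as follows. It is zero before stage $k$, has $x_k=\xi$, and then obeys $x_{j+1}=A_jx_j+B_ju_j$. If $k\le N-t_C$, use the least-norm controls that reach zero in the $t$ steps of Assumption 2, followed by zero controls. Otherwise use zero controls throughout. In both cases $T_k\xi$ vanishes outside $[k,k+t_C)$.

Both $\xi$ and the stacked controls have norm at most $\ell=U^{t_C}\|\xi\|/\sqrt{\gamma_C}$. Since $U\ge2$, we get $\|x_{k+j}\|\le(U^j+\sum_{l=1}^jU^l)\ell\le3U^j\ell$. Thus

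$$
\|T_k\xi\|^2\le\ell^2+9\ell^2\sum_{j=0}^{t_C-1}U^{2j}\le\Theta\|\xi\|^2,\qquad \Theta=\frac{3U^{4t_C}}{\gamma_C}. \tag{A.1}
$$

Now let $v\in\ker G_i$. Its initial state is zero; call its terminal state $\xi$. Extend $v$ by zero before $m_1$ and by $T_{m_2}\xi$ from $m_2$ on. The extension $\bar v$ lies in $\ker G$. If $m_2=N$, Assumption 1 gives the claim directly. Otherwise,

$$
\gamma_{\rm RH}\|v\|^2\le\bar v^T\hat H\bar v\le v^T\hat H_iv+(U+U\Theta-\mu)\|\xi\|^2\le v^T\hat H_iv,
$$

because $U+U\Theta\le\bar\mu$. Lemma 1 gives nonsingularity. ∎

### A.3 Proof of Lemma 3

We have $\nabla\mathcal L_\eta=w+KDw$ and $Ks=\Gamma s+((H-\hat H)p;0)$. Substituting (2) into $S=w^Ts+w^TDKs$ gives

$$
S=-s^T\Gamma s-w^TDw+\eta_2a^T(H-\hat H)p+r^T(s+Dw). \tag{A.2}
$$

The right side is quadratic in $(w,s,r)$, so we rescale these vectors to make $\|w\|=1$. By (10) and (11), $\|s\|\le C$ and $\|r\|\le\epsilon$. Also $\|Gp\|\le\|c\|+\epsilon$, because $Gp+c$ is a block of $r$.

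Using (9), $\eta_1\ge\eta_1^0$, and $\eta_2\le\eta_2^0$, we bound the four terms:

$$
\begin{aligned}
-s^T\Gamma s&\le-\gamma\|p\|^2+C\|c\|+C\eta_1\epsilon,\\
-w^TDw&=-\eta_2-(\eta_1-\eta_2)\|c\|^2\le-\eta_2-\eta_1\|c\|^2+C\|c\|,\\
\eta_2a^T(H-\hat H)p&\le C\eta_2\|p\|,\\
r^T(s+Dw)&\le C\eta_1\epsilon.
\end{aligned}
$$

Adding them and maximizing over $\|p\|$ and $\|c\|$ yields

$$
S\le-\eta_2+C\big(\eta_2^2+1/\eta_1+\eta_1\epsilon\big).
$$

After $j$ penalty updates, $\eta_2=\eta_2^0\nu^{-j}$, $\eta_1=\eta_1^0\nu^{2j}$, and $\epsilon\le\epsilon^0\nu^{-4j}$. So $1/\eta_1$ and $\eta_1\epsilon$ are both at most $C\eta_2^2$. ∎

### A.4 Proof of Lemma 4

We count updates over the whole run, without assuming that any loop terminates.

*Penalty updates.* By Lemma 3, such an update requires $\eta_2>1/(2C)$, and it divides $\eta_2$ by $\nu$. So there are finitely many.

*Cap updates.* The penalties take finitely many values, so (7) and (10) give $\epsilon_{\max}\ge\epsilon_{\rm cap}>0$ throughout the run. A cap update requires $\epsilon>\epsilon_{\rm cap}$ and divides $\epsilon$ by more than $\nu$. So there are finitely many, and $\epsilon$ reaches a final value $\bar\epsilon\in(0,1)$.

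*Local updates.* Suppose $N$ of them have occurred. Then every $b_i\ge N$ for the rest of the run. With $\hat s=-\Gamma^{-1}w$, relations (3), (4), (9), and (10) give $\|s_i-\hat s\|\le C\epsilon_i\|w\|$. Each block of $s$ is taken from some $s_i$, so

$$
\|r\|=\|\Gamma(s-\hat s)\|\le\|\Gamma\|\sum_i\|s_i-\hat s\|\le C\|w\|\sum_i\epsilon_i.
$$

By (5) and (10), a further local update requires $\sum_i\epsilon_i>\bar\epsilon/C$. It multiplies this sum by at most $e^{-\varrho_\epsilon/\sqrt M}<1$. So there are finitely many.

Step 2 always finishes by Lemma 2, and each visit to Step 3 either makes an update or accepts a direction. The lemma follows. ∎

### A.5 Proof of Theorem 1

By Lemma 4, only finitely many merit functions occur, and $\eta_2$ is bounded below by its final value $\bar\eta_2>0$. Their Hessians are bounded on $\mathcal Y$. For an accepted direction, (11) and (6) give $\|s\|^2\le C\|w\|^2\le C|S|$ and $S<0$. By Taylor's theorem,

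$$
\mathcal L_\eta(y+\alpha s)-\mathcal L_\eta(y)\le\alpha(1-C\alpha)S\qquad(0\le\alpha\le1).
$$

So (8) holds whenever $\alpha\le(1-\beta)/C$, and backtracking returns

$$
\alpha^\tau\ge\alpha_{\min}:=\min\{1,\delta(1-\beta)/C\}.
$$

This proves the first claim.

For $\tau\ge\bar\tau$ the merit function is fixed, and (6) and (8) give

$$
\tfrac12\alpha_{\min}\beta\bar\eta_2\|w^\tau\|^2\le\mathcal L_\eta(y^\tau)-\mathcal L_\eta(y^{\tau+1}).
$$

The right side telescopes, and $\mathcal L_\eta$ is bounded below on $\mathcal Y$. Hence $\sum_\tau\|w^\tau\|^2<\infty$. ∎

## B Proof of Theorem 2

Take $\tau\ge\bar\tau$. By Theorem 1 and (11), $\|s\|\le C\|w\|\to0$. The Hessian $K$ is uniformly continuous on $\mathcal Y$, and $\|K(y^\tau)-\Gamma^\tau\|\to0$ by Assumption 5. Therefore, uniformly for $0\le t\le1$,

$$
\nabla\mathcal L(y+ts)=w+t\Gamma s+o(\|w\|)=(1-t)w+tr+o(\|w\|). \tag{B.1}
$$

*Unit steps.* Integrate (B.1) to get the change in $\mathcal L$, and use it at $t=1$ for the penalty term. This gives

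$$
\mathcal L_\eta(y+s)-\mathcal L_\eta(y)=\tfrac12(w+r)^Ts+\tfrac12r^TDr-\tfrac12w^TDw+o(\|w\|^2).
$$

Also $S=w^Ts+w^TD(r-w)+o(\|w\|^2)$. Subtracting half of this,

$$
\mathcal L_\eta(y+s)-\mathcal L_\eta(y)-\tfrac12S=\tfrac12r^T\big(s+D(r-w)\big)+o(\|w\|^2). \tag{B.2}
$$

By (11), $\epsilon\le\epsilon_{\max}$, and $\Psi\Upsilon\ge20$, the first term on the right is at most

$$
\epsilon(1+\eta_1+\eta_2)\|w\|^2\le\tfrac1{400}(\tfrac12-\beta)\eta_2\|w\|^2.
$$

By (6), $(\beta-\frac12)S\ge\frac12(\frac12-\beta)\eta_2\|w\|^2$. So for large $\tau$ the right side of (B.2) is at most $(\beta-\frac12)S$. This is (8) with $\alpha=1$.

*Convergence.* Now (B.1) gives $w^{\tau+1}=r^\tau+o(\|w^\tau\|)$. By (11), eventually $\|w^{\tau+1}\|\le\frac12\|w^\tau\|$. Hence $\sum_\tau\|s^\tau\|<\infty$, and $y^\tau\to y^*$ with $\nabla\mathcal L(y^*)=0$. Moreover, $\Gamma^\tau\to K(y^*)$.

For $v\in\ker G(z^*)$, apply the second estimate in (9) to $(v;0)$ and let $\tau\to\infty$. This gives $v^TH(y^*)v\ge\gamma\|v\|^2$. A KKT point whose Lagrangian Hessian is positive definite on the kernel of the constraint Jacobian is a strict local minimizer [12, Theorem 12.6].

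*Rate.* Put $e^\tau=y^\tau-y^*$. Differentiability at $y^*$ gives $w^\tau=\Gamma^\tau e^\tau+o(\|e^\tau\|)$. Thus

$$
\Gamma^\tau e^{\tau+1}=\Gamma^\tau e^\tau+r^\tau-w^\tau=r^\tau+o(\|e^\tau\|).
$$

By (9), (10), and (5),

$$
\|e^{\tau+1}\|\le\frac{\bar\epsilon\|w^\tau\|}{4\|\Gamma^\tau\|}+o(\|e^\tau\|)\le\Big(\frac{\bar\epsilon}4+o(1)\Big)\|e^\tau\|.\qquad∎
$$

## C Proof of Proposition 1

*Conditioning.* Given $\xi=(\xi_{m_1};\dots;\xi_{m_2})$, let $p$ be the restriction of $\sum_kT_k\xi_k$ to the window. Then $G_ip=\xi$. At most $t_C$ summands are nonzero at any stage, so (A.1) gives $\|p\|^2\le t_C\Theta\|\xi\|^2$. Hence $\sigma_{\min}(G_i)\ge(t_C\Theta)^{-1/2}$.

Also $\|G_i\|\le1+2U$ and $\|\hat H_i\|\le U+\mu$. By Lemmas 1 and 2, some $\kappa\ge2$ depending only on the five stated constants bounds $\|\Gamma_i\|$ and $\|\Gamma_i^{-1}\|$ for every window, including the full one.

*Decay.* Put $d_i=\Gamma_iR_i\hat s+w_i$. Since $\|w_i\|\le\|w\|\le\kappa\|\hat s\|$, we have $\|d_i\|\le2\kappa\|\hat s\|$. The local equations agree with the global ones except at stage $m_1$ when $m_1>0$ and at stage $m_2$ when $m_2<N$. So $d_i$ is supported at distance at least $b_i$ from the core, and it vanishes for a full window. Write

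$$
s_i-R_i\hat s=\Gamma_i^{-1}(\Gamma_is_i+w_i)-\Gamma_i^{-1}d_i.
$$

By (4), the first term has norm at most $\kappa^2\epsilon_i\|\hat s\|$. For the second, put $\rho=(1-\kappa^{-4})^{1/2}$. Since $\Gamma_i$ is symmetric,

$$
\Gamma_i^{-1}=\sum_{j\ge0}\kappa^{-2}\Gamma_i(I-\kappa^{-2}\Gamma_i^2)^j,
$$

and term $j$ has norm at most $\rho^{2j}/\kappa$. When its variables are grouped by stage, $\Gamma_i$ is block tridiagonal. So term $j$ carries $d_i$ to the core only if $2j+1\ge b_i$. Summing these terms bounds $\Gamma_i^{-1}d_i$ on the core by $2\kappa^4\rho^{b_i-1}\|\hat s\|$. The triangle inequality in $\ell_2$ over the cores gives (12) with $C_1=2\kappa^4/\rho$ and $C_2=\kappa^2$.

*Counting.* The conditioning bounds make the constants in (10) and Lemma 3 independent of $N$. The same then holds for $\epsilon_{\rm cap}$ and for the bounds on the numbers of penalty and cap updates. If there are $J$ penalty updates, the update rules give

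$$
\bar\epsilon\ge\nu^{-4J}\min\{\epsilon^0,\epsilon_{\rm cap}/\nu\}.
$$

After $j$ local updates, (12) gives

$$
\|r\|\le\kappa^2\sqrt M\Big(C_1\rho^j+C_2e^{-j\varrho_\epsilon/\sqrt M}\max_i\epsilon_i^0\Big)\|w\|.
$$

Thus (5) holds once $j$ exceeds a threshold depending only on the stated quantities. Each local update adds at most $\lceil\varrho_b\rceil$ to an overlap, which bounds the final overlaps. ∎
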